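# Unitary matrix models at infinite multi-critical order: Edge law, Painlevé V and the second-order transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the infinite-order end point of the multi-critical hierarchy of unitary matrix models. As $p\to\infty$, the higher-order Tracy–Widom law $F_p$ converges on the scale $p$ to the square of a Fredholm determinant built from the Gamma function. At fixed argument it vanishes like $p^{-1/18}$. The coefficient is a Painlevé V tau function with left tail $|s|^{-5/36}e^{-s^2/8}$. We prove corresponding limit theorems for matrix integrals whose critical density is even, has a single well, and rises from the well through steep log-concave walls. When the well does not fill the whole circle, the exponent $1/18$ and the cross-over function are independent of the shape of the walls. At the critical coupling, the eigenvalues inside the well then form a determinantal process with kernel proportional to $\sinh(t/6)/\sinh(t/2)$. For a fixed single-well potential, the transition is of second order exactly when the critical density vanishes on an arc.

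## 1 Introduction and summary

The Gross–Witten–Wadia (GWW) transition [2] is the opening of a gap in the eigenvalue density of a unitary matrix model. Generically it is of third order, and its cross-over function is the Tracy–Widom distribution [3]. One can tune the couplings so that the critical density vanishes to an even order $p$ [4]. The cross-over function is then [5–8]
$$F_p(s)=\det(1-K_p)_{L^2(s,\infty)},\qquad K_p(x,y)=\int_0^\infty \mathrm{Ai}_p(x+z)\,\mathrm{Ai}_p(y+z)\,dz,$$
where $\mathrm{Ai}_p(x)=\frac1\pi\int_0^\infty\cos\big(\frac{u^{p+1}}{p+1}+xu\big)du$. The function $-(\log F_p)''$ is the square of a Hastings–McLeod type solution of the Painlevé II hierarchy [6].

Kimura and Zahabi [1] single out two points of this hierarchy, $p=2$ and $p=\infty$. Letting $p\to\infty$ in the left-tail expansion of $F_p$, they obtain $|s|^{-1/2}e^{-s^2/8}$. From this they propose a new second-order transition, driven by bulk fluctuations of sine-kernel type. To our knowledge, no limit theorem at $p=\infty$ has been available. The obvious limit does not exist: $\mathrm{Ai}_p(x)$ tends to $\sin x/\pi x$, and the resulting kernel has infinite trace.

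In this work we construct the theory at $p=\infty$. The Gaussian factor $e^{-s^2/8}$ and the second-order transition are confirmed. The fluctuations are not those of the sine kernel, and they occur on two different scales.

### Summary

For real couplings $t_k$, consider
$$\mathcal Z_N=e^{-\sum_k kt_k^2}\int_{\mathrm U(N)}dU\,\exp\Big(-\sum_{k\ge1}t_k(\operatorname{tr}U^k+\operatorname{tr}U^{-k})\Big)=\mathbb P(\lambda_1\le N).$$
Here $\lambda$ follows the Schur measure with Miwa variables $t_k$; see [7, Theorem 8] with $U\to-U$. We encode the couplings in the Fourier series
$$\rho(\phi)=\beta-2\sum_{k\ge1} kt_k\cos k\phi,\qquad \rho(0)=0 .$$
The model is *single-well* if $\rho$ is absolutely continuous and nondecreasing on $[0,\pi]$. The transition then occurs at $N=\beta$, and $\rho/2\pi$ is the critical eigenvalue density.

Define the half-width $\delta$ of the well, the effective order $a$ and the scaling parameter $s$ by
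$$\int_0^\delta\rho=1,\qquad a=\delta\rho(\delta),\qquad s=\delta(N-\beta).$$
On $[0,\ell]$, with $\ell=\pi/\delta$, put $w(u)=\delta\rho(\delta u)$ and $W(u)=\int_0^uw$. Thus $W(1)=1$ and $w(1)=a$.

We include $F_p$ as a *continuum model*, with $\delta=0$, $\ell=\infty$, $W=u^{p+1}$ and $a=p+1$. We write $\mathcal Z$ for $\mathcal Z_N$, or for $F_p\big((p+1)^{-1/(p+1)}s\big)$ in the continuum case.

**Definition.** A sequence of single-well or continuum models, indexed by $n$, has *infinite order with wall $\Omega$* if the following hold.

1. $a\to\infty$.
2. There is $\ell'\in(1,\ell]$ such that $W(\ell')\to\infty$, $w$ is log-concave on $[0,\ell']$, and $\int_{[\ell',\ell)}\big(|dw'|/w^2+w'^2\,du/w^3\big)\to0$.
3. $\Omega_n(v):=W(1+v/a)$, extended by zero for $v<-a$, converges pointwise on $\mathbb R$ to $\Omega$, and $\omega=\Omega'$ is continuous and unbounded.

Section 6 verifies these conditions in three cases:

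- the laws $F_p$, with $\Omega=e^v$;
- the Periwal–Shevitz models, with $p$ and $\beta$ tending to infinity at arbitrary relative rates, again with $\Omega=e^v$;
- a class of fixed potentials whose critical density vanishes on an arc.

To a wall we associate, for $x>0$ and $\xi>0$,
$$g(x)=\frac1{2\pi i}\int_{\mathbb R}\frac{e^{i(\Omega(v)+xv)}\,d\omega(v)}{(x+\omega(v))^2},\qquad G_\Omega(\xi)=\det(1-K_\Omega)_{L^2(\xi,\infty)},$$
where $K_\Omega(x,y)=\int_0^\infty g(x+z)\overline{g(y+z)}\,dz$. We set $G_\Omega(\xi)=0$ for $\xi\le0$.

**Theorem 1 (edge law).** *For a sequence of infinite order with wall $\Omega$ and $s/a\to\xi\in\mathbb R$, we have $\mathcal Z\to G_\Omega(\xi)^2$. The function $G_\Omega$ is a continuous distribution function, and $G_\Omega(\xi)\sim c_\Omega\,\xi^{1/36}$ as $\xi\downarrow0$, with $c_\Omega>0$. In particular,*
$$\lim_{p\to\infty}F_p(p\xi)=G_{\exp}(\xi)^2,\qquad\text{with}\quad g(x)=\frac{\Gamma(ix)\,e^{-\pi x/2}}{2\pi}.$$

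The limit law is supported on a half-line. The transition itself takes place in a much narrower window at its lower end.

**Theorem 2 (cross-over).** *There are positive functions $\tau_\delta$ on $\mathbb R$, for $0\le\delta<\pi$, with $\tau_\delta(s)\sim s^{1/18}$ as $s\to+\infty$ and the following property. For every sequence of infinite order with wall $\Omega$ such that $\delta\to\delta_*\in[0,\pi)$ and $s\to s_*\in\mathbb R$,*
$$\mathcal Z\sim c_\Omega^2\;a^{-1/18}\;\tau_{\delta_*}(s_*).$$
*In particular, $F_p(s)\sim c_{\exp}^2\,p^{-1/18}\,\tau_0(s)$ for each fixed $s$.*

**Theorem 3 (Painlevé V).** *The function $\sigma=s(\log\tau_0)'$ is real analytic on $\mathbb R$ and satisfies*
$$(s\sigma'')^2+4(s\sigma'-\sigma)\Big(s\sigma'-\sigma+\sigma'^2+\frac19\Big)=0.\tag{1}$$
*For each $s$, the functions $-(\log F_p)''(s)$ converge to $-(\log\tau_0)''(s)=q(s)^2$. Here $q$ is real analytic, $q(0)=2/(3\sqrt3)$, and $\sigma'(0)=1/(3\sqrt3)$. For a constant $C>0$,*
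$$\tau_0(s)=C\,|s|^{-5/36}\,e^{-s^2/8}\big(1+O(|s|^{-1})\big),\qquad s\to-\infty.\tag{2}$$

In the variable $2is$, equation (1) is the Jimbo–Miwa–Okamoto form of Painlevé V for $\sigma-\frac1{18}$, with parameters $(\frac16,\frac16,-\frac16,-\frac16)$. Without the term $\frac19$ it is the equation of the sine-kernel determinant [16]. In this sense Painlevé V is the infinite-order member of the Painlevé II hierarchy. Formula (2) takes $p\to\infty$ before $s\to-\infty$, whereas [1] takes the limits in the other order.

**Theorem 4 (eigenvalues).** *Take a sequence of matrix models satisfying the hypotheses of Theorem 2, and write the eigenvalues as $e^{i\delta u}$. In a suitable gauge, their correlation kernel converges locally uniformly on $(-1,1)^2$ to a kernel that depends only on $\delta_*$ and $s_*$. For $s_*=0$ the limiting process has the kernel*
$$\frac1{2\sqrt3\,\pi}\,\frac{\sinh\big((t-t')/6\big)}{\sinh\big((t-t')/2\big)}\qquad\text{in the coordinate}\quad t=\log\frac{\sin(\delta_*(1+u)/2)}{\sin(\delta_*(1-u)/2)} .$$
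*For $\delta_*=0$ the coordinate is $t=\log\frac{1+u}{1-u}$.*

Proposition 5 in Section 5.2 gives the corresponding statement for the free energy of a fixed potential.

Several ingredients have precedents. Exponents of the form $\arcsin^2$ occur in the orthogonality catastrophe [10]. They also occur for truncated Hankel matrices whose symbols have jumps [11], which is the closest earlier result to our Lemma 3.1. Here the cut-off is produced by an oscillating symbol, and we obtain asymptotics up to a factor $1+o(1)$.

The separation of the two walls follows the localization idea of Basor [12]. Products of edge laws also arise from split Fermi seas [15]. Kernels of the form $\sinh/\sinh$ are known as tail kernels of z-measures [17]. Our $K_{\exp}$ is different from the discrete Gamma kernel of that paper.

Section 2 sets up the operator formalism. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorem 3. Section 5 treats the eigenvalues and the free energy. Section 6 contains the examples.

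## 2 Operator formalism

### 2.1 Fredholm determinant representation

For $\delta>0$, let $[x]$ be the midpoint of the cell $[j\delta,(j+1)\delta)$ containing $x$. For $\delta=0$, let $[x]=x$. Denote by $H_\delta[h]$ the operator on $L^2(0,\infty)$ with kernel $h([x]+[y])$. Then
$$\mathcal Z=\det(1-H^2),\qquad H=H_\delta[A(s+\cdot)],\qquad A(x)=\frac1\pi\int_0^\ell\cos\big(W(u)+xu\big)\,du.\tag{3}$$
For the continuum model, this is the definition of $F_p$ after a dilation. For a matrix model, it is the Borodin–Okounkov formula [9], which applies because $\sum|t_k|$ and $\sum kt_k^2$ are finite. Indeed, $\delta A(s+\delta j)$ is the Fourier coefficient of index $N+j$ of $\exp(2i\sum t_k\sin k\phi)$.

A dilation by $a$ turns $H_\delta[a^{-1}h(\cdot/a)]$ into $H_{\delta/a}[h]$. We call these two descriptions *outer units* and *wall units*.

### 2.2 Trace-norm estimates

Following the usual decomposition of trace-class Hankel operators [14], let $\mathfrak A$ be the Banach space of functions on $(0,\infty)$ of the form
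$$h(x)=\int_{\operatorname{Re}\lambda>0}e^{-\lambda x}\,d\mu(\lambda),\qquad \|h\|_*=\inf_\mu\int\frac{d|\mu|}{\operatorname{Re}\lambda}<\infty.$$
By dominated convergence, the shifts $h\mapsto h(\varepsilon+\cdot)$, $\varepsilon\ge0$, are strongly continuous contractions. Also $x|h(x)|\le\|h\|_*$, and $xh(x)\to0$ as $x\to0$.

**Lemma 2.1.** *Let $\delta_n\to\delta\in[0,\infty)$.*

*(a) If $h_n\to h$ in $\mathfrak A$, then $H_{\delta_n}[h_n]\to H_\delta[h]$ in trace norm.*

*(b) Suppose that $|h_n(x)|\le1/(2\pi x)$ and that $h_n\to h$ locally uniformly, with $h$ continuous. Then $\|H_{\delta_n}[h_n]\|\le\frac12$, and these operators and their adjoints converge strongly. After multiplication on either side by the indicator of a compact subset of $(0,\infty)$, they converge in Hilbert–Schmidt norm.*

*(c) For $c>0$, real $v,v'$ and integer $k\ge2$,*
$$\Big\|\frac{e^{ivx}}{(x+c)^k}\Big\|_*\le\frac{c^{1-k}}{k-1},\qquad \Big\|\frac{e^{ivx}-e^{iv'x}}{(x+c)^2}\Big\|_*\le C\Big(\frac{|v-v'|}c\Big)^{1/2}.$$

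*Proof.* (a) The operator $H_\delta[e^{-\lambda x}]$ has rank one and trace norm at most $1/(2\operatorname{Re}\lambda)$. It depends continuously on $\delta$ in that norm. Apply dominated convergence.

(b) The norm bound is Hilbert's inequality. Since $[x]\ge x/2$, the kernels are dominated by $1/(\pi(x+y))$, which is the kernel of a bounded operator. The convergence statements follow by dominated convergence.

(c) The first bound follows from $(x+c)^{-k}=\Gamma(k)^{-1}\int_0^\infty\lambda^{k-1}e^{-\lambda(x+c)}d\lambda$. Cauchy's formula in $\lambda$ gives $\|xe^{-\lambda x}\|_*\le C(\operatorname{Re}\lambda)^{-2}$. Hence for $\lambda>0$,
$$\|(e^{ivx}-e^{iv'x})e^{-\lambda x}\|_*\le C\lambda^{-1}\min(1,|v-v'|/\lambda)\le C\lambda^{-3/2}|v-v'|^{1/2}.$$
Integration against $\lambda e^{-\lambda c}d\lambda$ gives the second bound. ∎

We also use two standard facts. Suppose that $T_n$ converges in trace norm.

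**(F1)** If $S_n$, $S_n'$ and their adjoints converge strongly, then $S_nT_nS_n'$ converges in trace norm.

**(F2)** If $M_n\to0$ weakly and $S_n$ converges in norm to a compact operator, then $T_nM_nS_n$ and $S_nM_nT_n$ tend to zero in trace norm.

### 2.3 The wave function at the wall

From now on the sequence has infinite order. Put $\omega_n=\Omega_n'$ and $h_0(x)=e^{-x}/(2\pi ix)$. Define $g_n$ like $g$, with $\Omega_n,\omega_n$ in place of $\Omega,\omega$, and with the integral taken over $-a\le v\le a(\ell-1)$.

The primitive of a log-concave function is log-concave. So on the range $v\le a(\ell'-1)$, the function $\log\Omega_n$ is concave, with value $0$ and slope $1$ at $v=0$. On that range we therefore have
$$\Omega_n\le e^v,\qquad \Omega_n\le\omega_n\le e^{v+1}\ \ (v\le0),\qquad \omega_n'/\omega_n\le1\ \ (v>0).\tag{4}$$
For the middle bound we used $\omega_n(v)\le\Omega_n(v+1)$. Since $W(\ell')\to\infty$, the first bound shows that $a(\ell'-1)\to\infty$. By convexity, $\omega_n\to\omega$ locally uniformly.

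**Lemma 2.2.** *Let $x>0$, with $x\in s+\delta\mathbb Z$ if $\delta>0$. Then*
$$A(x)=2\operatorname{Re}\big[e^{ix}a^{-1}g_n(x/a)\big].\tag{5}$$
*Moreover $|g_n(x)|\le1/(2\pi x)$, and $r_n:=g_n-h_0$ converges in $\mathfrak A$ to $r:=g-h_0$.*

*Proof.* Integrate $\int_0^\ell e^{i(W+xu)}du$ by parts. The boundary term is $e^{i(W+xu)}/(i(w+x))$. It is purely imaginary at $u=0$. At $u=\ell$ it is purely imaginary because $W(\ell)+x\ell\in\pi\mathbb Z$, or it vanishes if $\ell=\infty$. The substitution $u=1+v/a$ in the remaining integral gives (5). The bound on $g_n$ follows from $\int_0^\infty(x+c)^{-2}dc=1/x$.

Fix $J>1$ and split the integral defining $g_n$ at the point where $\omega_n=J$.

*The flat side.* Use $c=\omega_n(v)$ as the variable, with inverse $v_n(c)$. The limit $\omega$ is log-concave, nondecreasing and unbounded, hence strictly increasing where it is positive. So $v_n(c)\to v(c)$, locally uniformly in $c>0$. This part of $2\pi i\,g_n$ equals
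$$\int_0^J\frac{dc}{(x+c)^2}+\int_0^J\frac{e^{i\Omega_n(v_n(c))}e^{ixv_n(c)}-1}{(x+c)^2}\,dc .$$
The first integral is $\int_0^\infty(1-e^{-\lambda J})e^{-\lambda x}d\lambda$. It differs from $2\pi i\,h_0=\int_1^\infty e^{-\lambda x}d\lambda$ by an element of $\mathfrak A$.

For $c\le1$, (4) gives $\Omega_n(v_n(c))\le c$ and $|v_n(c)|\le1+\log(1/c)$. By Lemma 2.1(c), the second integrand then has norm at most
$$1+C\big((1+\log(1/c))/c\big)^{1/2},$$
which is integrable. The same lemma shows that the integrand converges in $\mathfrak A$ for each $c$. Hence the second integral converges in $\mathfrak A$.

*The steep side.* Integrate by parts once more. By Lemma 2.1(c), this part has norm at most a constant times
$$\sup\frac{\omega_n'}{\omega_n^2}+\int\Big(\frac{|d\omega_n'|}{\omega_n^2}+\frac{\omega_n'^2}{\omega_n^3}\,dv\Big),$$
taken over $v\ge v_n(J)$. On the log-concave range, $k=\omega_n'/\omega_n$ is nonincreasing with values in $[0,1]$. There the integrand is at most $|dk|/\omega_n+2k\,d\omega_n/\omega_n^2$, whose integral is at most $3/J$. The remaining range contributes $o(1)$ by condition 2. The supremum is at most $1/J$ plus twice the integral.

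So the steep side has norm $O(1/J)+o(1)$. The bound $O(1/J)$ holds for $g$ in the same way. Let $n\to\infty$ and then $J\to\infty$. ∎

For $\Omega=e^v$ we have $2\pi i\,g(x)=\int_0^\infty e^{ic}c^{ix}(x+c)^{-2}dc$. For $\operatorname{Re}x>0$ and $-1<\operatorname{Im}x<0$, integration by parts turns this into
$$i\int_0^\infty e^{ic}c^{ix-1}dc=i\,\Gamma(ix)e^{-\pi x/2}.$$
Letting $\operatorname{Im}x\uparrow0$ gives the formula in Theorem 1.

## 3 Critical dynamics

For $s>0$, put
$$B=H_\delta\big[a^{-1}g_n((s+\cdot)/a)\big],\qquad X=e^{is}MBM,$$
where $M$ is multiplication by $e^{i[x]}$. The operator $B$ is of trace class, and $\|B\|\le\frac12$.

By (5), $H=X+X^*$, with one term for each wall. Hence $1-H^2=\Lambda-T$, where
$$\Lambda=(1-XX^*)(1-X^*X),\qquad T=X^2+X^{*2}+XX^{*2}X .$$
It follows that
$$\mathcal Z=\det(1-B^*B)^2\,\det(1-\Lambda^{-1}T),\qquad\|\Lambda^{-1}\|\le16/9.\tag{6}$$

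### 3.1 The contribution of one wall

**Lemma 3.1.** *If $a\to\infty$, $\delta\to\delta_*<\infty$ and $s\to s_*\in(0,\infty)$, then*
$$\det(1-B^*B)\sim c_\Omega\,d(\delta_*,s_*)\,a^{-1/36}.$$
*Here $c_\Omega>0$ depends only on $\Omega$, and $d>0$ depends only on its arguments. We normalize $d(0,1)=1$. The proof uses only the bound on $g_n$ and the convergence $r_n\to r$.*

*Proof.* Write $B=E+D$ according to $g_n=h_0+r_n$. In outer units,
$$E=\frac1{2\pi i}\int_{1/a}^\infty e^{-\lambda s}H_\delta[e^{-\lambda x}]\,d\lambda .$$
We compare $E$ with
$$E_0=\frac1{2\pi i}\int_{1/a}^1H_\delta[e^{-\lambda x}]\,d\lambda .$$
All of $B$, $E$ and $E_0$ have norm at most $\frac12$.

In wall units, Lemma 2.1 shows that $E\to H_0[h_0]$ strongly, together with the adjoints, and that $D\to H_0[r]$ in trace norm. By (F1), the ratio $\det(1-B^*B)/\det(1-E^*E)$ tends to
$$\det\big[(1-H_0[g]^*H_0[g])\,(1-H_0[h_0]^*H_0[h_0])^{-1}\big].$$
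This number is positive and depends only on $\Omega$.

In outer units, $E_0$ and its adjoint converge strongly. The difference $E-E_0$ converges in trace norm, because $\int_0^\infty|e^{-\lambda s}-1_{\lambda<1}|\,d\lambda/\lambda$ is finite. So $\det(1-E^*E)/\det(1-E_0^*E_0)$ has a positive limit depending only on $\delta_*$ and $s_*$.

The nonzero spectrum of $2\pi iE_0$ is that of the Gram kernel
$$\int_0^\infty e^{-(\lambda+\mu)[x]}dx=\frac{\delta}{2\sinh(\delta(\lambda+\mu)/2)}\qquad\text{on }L^2(1/a,1).$$
Substitute $e^t=\tanh(\delta\lambda/2)$, or $e^t=\lambda$ if $\delta=0$. The kernel becomes convolution with $1/(2\cosh(t/2))$, whose symbol is $\pi/\cosh\pi k$. It acts on an interval of length $\log a+\mathrm{const}(\delta_*)+o(1)$.

The Kac–Akhiezer theorem [13] concerns a real even Schwartz function $f>-1$. It says that the convolution operator with symbol $1+f$, on an interval of length $l\to\infty$, has determinant asymptotic to a positive constant times $\exp\big(\frac l{2\pi}\int\log(1+f)\big)$. Apply it to $f=\pm1/(2\cosh\pi k)$ and multiply the two results. The exponent is
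$$\frac1{2\pi}\int_{\mathbb R}\log\Big(1-\frac1{4\cosh^2\pi k}\Big)dk=-\frac{\arcsin^2(1/2)}{\pi^2}=-\frac1{36}.\qquad∎$$

### 3.2 Edge scaling limit: proof of Theorem 1

Apply Lemma 3.1 with $g_n=g$, $\delta=0$, $s=1$ and $a=1/\xi$. This gives $G_\Omega(\xi)\sim c_\Omega\xi^{1/36}$. For $\xi>0$, the function $g(\xi+\cdot)$ is continuous in $\xi$ with values in $\mathfrak A$, and it tends to zero as $\xi\to\infty$. Also $0\le K_\Omega\le\frac14$, so $G_\Omega$ is nondecreasing. Hence $G_\Omega$ is a continuous distribution function.

Next, $M^2\to0$ weakly in wall units. Indeed, the primitive of $e^{2i[x]}$ is $O(\delta/\sin\delta)$. This is $o(a)$, because both $a$ and $a(\ell-1)$ tend to infinity.

Let $s/a\to\xi>0$. In wall units, $B\to H_0[g(\xi+\cdot)]$ in trace norm. By (F2), $BM^2B\to0$ in trace norm, and therefore so does $T$. Now (6) gives $\mathcal Z\to G_\Omega(\xi)^2$. The case $\xi\le0$ follows because $\mathcal Z$ is nondecreasing in $s$ and $G_\Omega(0+)=0$. ∎

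### 3.3 Cross-over region: proof of Theorem 2

Put
$$\mathsf H_s=H_{\delta_*}\Big[\frac{\sin(s+\cdot)}{\pi(s+\cdot)}\Big].$$
This is the Hankel operator with symbol $e^{isu}1_{|u|<1}$ on $|u|<\pi/\delta_*$, so it is a contraction. If $\|\mathsf H_sf\|=\|f\|$, then the Hardy function corresponding to $f$ vanishes on $1<|u|<\pi/\delta_*$, and so $f=0$. Thus $1-\mathsf H_s^2$ is injective.

**Step 1: interaction of the walls.** Suppose that $s\to s_*\in(0,\infty]$ and $s/a\to0$. We claim that $BM^2B$ converges in trace norm in outer units. We also claim that the limit depends only on $(\delta_*,s_*)$, and is zero if $s_*=\infty$. Write
$$BM^2B=DM^2B+EM^2D+EM^2E .$$

In wall units, $D$ converges in trace norm. Up to an arbitrarily small trace-norm error, we may therefore cut off its kernel to a compact subset of $(0,\infty)^2$. By Lemma 2.1(b) and (F2), the first two terms tend to zero in trace norm.

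For the third term we work in outer units and split $E=E'+E''$ at $\lambda=1$. The part $E''$, with $\lambda>1$, converges in trace norm, and its limit is zero if $s_*=\infty$. The other part is $E'=LmL^*/2\pi i$. Here $m$ is multiplication by $1_{\lambda>1/a}e^{-\lambda s}$ on $L^2(0,1)$, and
$$(Lf)(x)=\int_0^1e^{-\lambda[x]}f(\lambda)\,d\lambda .$$
The operators $L$, $L^*$, $M$ and $m$ converge strongly, and $m\to0$ if $s_*=\infty$.

The operator $L^*M^2L$ has the kernel
$$\frac{\delta}{2\sinh\big(\delta(\lambda+\mu-2i)/2\big)} .$$
Since $\delta_*<\pi$, this kernel is analytic and uniformly convergent in a complex neighbourhood of $[0,1]^2$. So $L^*M^2L$ converges in trace norm. The claim now follows from (F1).

**Step 2: the case $0<s_*<\infty$.** Since $xr(x)\to0$ as $x\to0$, we have $a^{-1}g_n((s+x)/a)\to1/(2\pi i(s_*+x))$ locally uniformly. So in outer units $X$ and $X^*$ converge strongly, and $H\to\mathsf H_{s_*}$. It follows that $\Lambda^{-1}$ converges strongly, and by Step 1 that $\Lambda^{-1}T$ converges in trace norm.

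Write $\Lambda_*$ for the limit of $\Lambda$. The limit of $1-\Lambda^{-1}T$ is $\Lambda_*^{-1}(1-\mathsf H_{s_*}^2)$. It is injective and differs from the identity by a trace-class operator, so it is invertible. Together with (6) and Lemma 3.1, this proves the asymptotic formula, with
$$\tau_{\delta_*}(s_*)=d(\delta_*,s_*)^2\det\big[\Lambda_*^{-1}(1-\mathsf H_{s_*}^2)\big].$$
This number is a nonzero limit of positive numbers, hence positive. The argument also shows that $(1-H^2)^{-1}$ converges strongly.

**Step 3: arbitrary $s_*$.** By (4), $\int_0^1|e^{iW}-1|\,du\le1/a$. On $u\ge1$ the phase $W+xu$ has a monotone derivative that is at least $a+x$. Van der Corput's lemma and (5) therefore give
$$\Big|A(x)-\frac{\sin x}{\pi x}\Big|\le\frac Ca\quad(x\ge-a/2),\qquad|A(x)|\le\frac1{\pi x}\quad(x>0),\tag{7}$$
at all the points $x$ that occur in $H$. Hence $H\to\mathsf H_{s_*}$ strongly, and the vectors $A_z=A(z+[\cdot])$ that appear below converge in $L^2(0,\infty)$.

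Choose a convergent sequence $j>0$, with $j\in\delta\mathbb N$ if $\delta>0$, such that $s+j\to s'>0$. Displaying the dependence of $H$ on $s$, we have
$$H_s^2=H_{s+j}^2+\int_0^jA_{s+[z]}\otimes A_{s+[z]}\,dz .$$
The integral converges in trace norm. By Step 2 and (F1), the ratio of the two partition functions converges to
$$\frac{\tau_{\delta_*}(s_*)}{\tau_{\delta_*}(s')}:=\det\big[(1-\mathsf H_{s_*}^2)(1-\mathsf H_{s'}^2)^{-1}\big]>0.\tag{8}$$
This extends $\tau_{\delta_*}$ to $\mathbb R$. The extension does not depend on the choice of $s'$, since these determinants are multiplicative. As before, $(1-H^2)^{-1}$ converges strongly.

**Step 4: the right tail.** Steps 1 and 2 apply to the right side of (6) for every real $s>0$, whether or not $N$ is an integer. Let $s\to\infty$ and $s/a\to0$. By Step 1, the second determinant in (6) tends to one. After a dilation by $s$, Lemma 3.1 applies with the parameters $(a/s,\delta/s,1)$. So (6) is asymptotic to $c_\Omega^2(s/a)^{1/18}$.

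Given any sequence $s_k\to\infty$, choose $n_k$ so large that Step 2 also applies at $s_k$ with relative error $o(1)$. Comparing the two results gives $\tau_{\delta_*}(s_k)\sim s_k^{1/18}$. ∎

## 4 Painlevé V and the left tail

In this section $\delta_*=0$ and $\tau=\tau_0$. We write $A(x)=\sin x/\pi x$, $A_s=A(s+\cdot)$ and $\mathsf H=\mathsf H_s$. The operator $\mathsf H$ is an entire function of $s$ in operator norm, so all the quantities below are real analytic in $s$.

### 4.1 The limit of the Painlevé II hierarchy

Put
$$f=(1-\mathsf H^2)^{-1}A_s,\qquad k=\mathsf Hf,\qquad q=f(0),\qquad R=k(0)=\langle A_s,f\rangle>0 .$$
Since $\partial_s\mathsf H^2=-A_s\otimes A_s$, formula (8) gives $(\log\tau)'=R$. We also get $R'=2\langle A_s',f\rangle-R^2$.

Insert $A_s=f-\mathsf Hk$ and use $(\mathsf Hk)'=-k(0)A_s-\mathsf Hk'$. This gives $2\langle A_s',f\rangle=R^2-q^2$, and hence
$$R'=-q^2 .$$
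This is the classical identity of Tracy and Widom [18], and the same calculation applies to $\mathrm{Ai}_p$. Moreover,
$$q=A(s)+\langle A_s,\mathsf H(1-\mathsf H^2)^{-1}A_s\rangle .$$
Every factor here is a strong limit of its finite-$p$ counterpart, by Step 3 of Section 3.3. Therefore $-(\log F_p)''(s)\to q(s)^2$.

### 4.2 The differential equation

For $\operatorname{Im}z>0$, let
$$\gamma(z)=\int_0^\infty f(x)e^{izx}dx,\qquad\alpha(z)=1+\int_0^\infty k(x)e^{izx}dx .$$
Write $\alpha_+,\gamma_+$ for the boundary values from above. Since $A(x)=\frac1{2\pi}\int_{-1}^1e^{iux}du$, the equations $f=A_s+\mathsf Hk$ and $k=\mathsf Hf$ become
$$\gamma(z)=\int_{-1}^1\frac{e^{-isu}\alpha_+(-u)}{u-z}\frac{du}{2\pi i},\qquad\alpha(z)=1+\int_{-1}^1\frac{e^{-isu}\gamma_+(-u)}{u-z}\frac{du}{2\pi i}.$$
These formulas continue $\alpha$ and $\gamma$ to $\mathbb C\setminus[-1,1]$. With the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$, define
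$$Y(z)=\begin{pmatrix}\alpha(z)&\gamma(-z)\\ \gamma(z)&\alpha(-z)\end{pmatrix},\qquad\Psi=Ye^{isz\sigma_3/2}.$$
At infinity, $Y=1+Y_1/z+\cdots$ with $Y_1=iR\sigma_3+q\sigma_2$. We also have $\Psi(-z)=\sigma_1\Psi(z)\sigma_1$. The Plemelj formula gives, on $(-1,1)$,
$$\Psi_+=\Psi_-\begin{pmatrix}1&-1\\1&0\end{pmatrix}=\Psi_-e^{2\pi i\Theta},\qquad\Theta=-\frac i{6\sqrt3}\begin{pmatrix}1&-2\\2&-1\end{pmatrix}.$$
The eigenvalues of $\Theta$ are $\pm\frac16$.

Near $z=1$, the function $\Psi(z-1)^{-\Theta}$ has no jump. Since $Y-1$ is the Cauchy transform of an $L^2$ function, $|Y|\le C(1+|\operatorname{Im}z|^{-1/2})$. So the integral of $|\Psi(z-1)^{-\Theta}|$ over the circle $|z-1|=\varepsilon$ is $O(\varepsilon^{1/3})$, and the singularity is removable. The point $z=-1$ is treated by symmetry.

It follows that $\det\Psi=1$, that $\Psi_s\Psi^{-1}$ is entire, and that
$$\Psi_z\Psi^{-1}=\frac{is}2\sigma_3+\frac{\mathcal A}{z-1}+\frac{\sigma_1\mathcal A\sigma_1}{z+1},\tag{9}$$
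where $\mathcal A$ is conjugate to $\Theta$.

The coefficient of $z^{-1}$ in $\Psi_s\Psi^{-1}$ must vanish. This gives
$$\tfrac i2Y\sigma_3Y^{-1}=\tfrac i2\sigma_3-q\sigma_1z^{-1}-Y_1'z^{-2}+\cdots,$$
and therefore
$$\Psi_z\Psi^{-1}=\tfrac{is}2\sigma_3-sq\sigma_1z^{-1}-(sY_1)'z^{-2}+\cdots .$$
Put $y=sq$ and $\sigma=sR$. Comparison with (9) gives $-2\mathcal A=y\sigma_1+y'\sigma_2+i\sigma'\sigma_3$. Since $\mathcal A^2=\frac1{36}$ and $R'=-q^2$, we obtain
$$y^2+y'^2-\sigma'^2=\frac19,\qquad y^2=\sigma-s\sigma'.\tag{10}$$
The second relation gives $s\sigma''=-2yy'$. Squaring it and using (10) proves (1).

At $s=0$, the function $Y\cdot\big(\frac{z-1}{z+1}\big)^{-\Theta}$ is entire and tends to $1$. Hence $Y_1=-2\Theta$, which gives $R(0)=1/(3\sqrt3)$ and $q(0)=2/(3\sqrt3)$. In particular $y'\not\equiv0$, and differentiation of (10) yields
$$\sigma''=-2qy',\qquad y''=-y-2q\sigma'.\tag{11}$$

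### 4.3 Left tail

**Comparison with the sine kernel.** Let $K$ be the projection on $L^2(\mathbb R)$ with kernel $A(x-y)$, and let $K_t$ be its compression to $(-t,0)$. Let $\chi_\pm$ be the indicators of the two half-lines.

By (8), $\tau(-t)/\tau(0)=\det S$, where $S$ acts on $L^2(-t,0)$ with kernel $1-\langle A_x,(1-\mathsf H_0^2)^{-1}A_y\rangle$. This operator is the Schur complement of $1-K\chi_-K$ on $L^2(-t,0)\oplus L^2(0,\infty)$. Hence, for $\varphi\in L^2(-t,0)$,
$$\langle\varphi,S\varphi\rangle=\min_{h\in\varphi+L^2(0,\infty)}\Big(\|(1-K)h\|^2+\|\chi_+Kh\|^2\Big).$$
The choice $h=\varphi$ gives $S\le2(1-K_t)$, because $\chi_+K\varphi=-\chi_+(1-K)\varphi$. Conversely, for every $h$,
$$\|(1-K)\varphi\|^2\le\|\varphi-Kh\|^2=\|\chi_-(1-K)h\|^2+\|\chi_+Kh\|^2,$$
so $S\ge1-K_t$. Also $S\le1$.

We have $\min(1,2(1-\kappa))\le4^\kappa(1-\kappa)$ for $\kappa\in[0,1]$, and $\operatorname{tr}K_t=t/\pi$. The min-max principle therefore gives
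$$\det(1-K_t)\le\det S\le4^{t/\pi}\det(1-K_t).$$
It is known that $\log\det(1-K_t)=-t^2/8+O(\log t)$ [19]. We conclude that
$$\log\tau(-t)=-t^2/8+O(t).\tag{12}$$

**The limit of $q$.** Evaluate everything at $s=-t<0$, and let a dot denote $d/dt$. Put $\eta=tq$ and $\Sigma=\sigma'=R+tq^2>0$. Then (10) and (11) read
$$\eta^2+\dot\eta^2=\tfrac19+\Sigma^2,\qquad\ddot\eta=q(2\Sigma-t),\qquad\dot\Sigma=2q\dot\eta .$$

Suppose that $|q|$ has a local maximum with $|q|>\frac13$. There $\dot\eta=q$ and $\ddot\eta=t\ddot q$. The first equation gives $\Sigma>t|q|$, and the second gives $\Sigma\le t/2$. So $|q|<\frac12$ at that point.

Since $q(0)<\frac12$, it follows that if $|q|$ ever exceeded $\frac12$, it could never decrease again. As $(\log\tau)''=-q^2$, this would contradict (12). Hence $q^2\le\frac14$.

Now (12) implies $\int_0^\infty(\frac14-q^2)\,dt<\infty$. For $t\ge1$ we have $\Sigma=O(t)$, so $\dot\eta=O(t)$ and $\dot q=O(1)$. Therefore $q^2\to\frac14$. The equations are invariant under $q\to-q$, so we may assume that $q\to\frac12$.

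**The power correction.** Put $Q=t/2-\Sigma$ and $U_\pm=\dot\eta\pm Q$. These functions are $O(t)$, and they satisfy
$$\dot U_\pm=\pm\big(\tfrac12-2qU_\pm\big).$$
Integrate the equation for $U_+$ forward, and the equation for $U_-$ backward from infinity. This gives $U_\pm\to\frac12$.

The two relations (10) can be rewritten as
$$\sigma+\frac{t^2}4=\frac19-U_+U_-,\qquad q^2=\frac14-\frac Qt+\frac{\sigma+t^2/4}{t^2}.$$
The second one shows that $q=\frac12+O(1/t)$, and so $U_\pm=\frac12+O(1/t)$. The first one then gives
$$\sigma=-\frac{t^2}4-\frac5{36}+O(1/t).$$
Since $\sigma=t\frac d{dt}\log\tau(-t)$, integration proves (2). This completes the proof of Theorem 3. ∎

## 5 Eigenvalue statistics and phase structure

### 5.1 Eigenvalues in the well: proof of Theorem 4

We work in $L^2(-\ell,\ell)$. Let $\mathcal H_\pm$ be the closed span of the functions $e^{\pm iux}$ with $x\in\delta(\mathbb N_0+\frac12)$, and let $P_\pm$ be the corresponding projections. Extend $W$ as an odd function and put $b=e^{i(W+su)}$.

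In terms of $z=e^{i\delta u}$ and $F(z)=-\sum t_kz^k$, we have $b=z^Ne^{F-\bar F}$. The weight of the matrix model is $|e^F|^2$. So the eigenvalues form a determinantal process whose kernel is the projection $\Pi$ onto
$$z^{1/2}e^F\cdot\{\text{polynomials of degree}<N\}=\mathcal H_+\cap b\mathcal H_- .$$

Identify $\mathcal H_\pm$ with step functions in $L^2(0,\infty)$. Then $P_-bP_+$ is the operator $H$ of (3), and $\|H\|<1$ because $\mathcal Z>0$. The orthogonal complement of the range of $\Pi$ is the range of $\mathcal T(f_-,f_+)=f_-+bf_+$. Hence
$$\Pi=1-\mathcal T\begin{pmatrix}1&H\\H&1\end{pmatrix}^{-1}\mathcal T^*.\tag{13}$$

**Weak convergence.** Let $I\subset(-1,1)$ be compact. By (4), $b\to e^{is_*u}$ uniformly near $I$, with uniformly bounded Lipschitz constants. So $\mathcal T^*f$ converges for each $f\in L^2(I)$. The inverse in (13) converges strongly, by Section 3.3. Thus the compression of $\Pi$ to $I$ converges weakly. Its limit is given by (13), with $\delta_*$ in place of $\delta$ and $e^{is_*u}1_{|u|<1}$ in place of $b$.

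**Locally uniform convergence.** The self-adjoint operator $\mathcal C=P_+-bP_+\bar b$ is the identity on the range of $\Pi$. So $\Pi=\mathcal C\Pi\mathcal C$. Its kernel is
$$\mathcal C(u,u')=\frac{i\delta\,\big(1-b(u)\overline{b(u')}\big)}{4\pi\sin(\delta(u-u')/2)} .$$
For $u\in I$ this is uniformly $O\big((1+|u-u'|)^{-1}\big)$. Away from the diagonal, its $u$-derivative obeys the same bound. So the maps $u\mapsto\mathcal C(u,\cdot)\in L^2$ are uniformly bounded and equicontinuous on $I$. The kernels $\Pi(u,u')$ are then uniformly bounded and equicontinuous on $I^2$, and the Arzelà–Ascoli theorem gives uniform convergence.

**The critical point.** Let $s_*=0$, so that the limiting symbol is the indicator $\chi$ of the arc. The variable $\zeta=e^t$ of Theorem 4 is a Möbius coordinate that sends the arc to $(0,\infty)$. The associated unitary map carries $\mathcal H_\pm$ to the Hardy spaces of the two half-planes.

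The Mellin transform on the two half-lines decomposes $L^2(\mathbb R)$ into fibres $\mathbb C^2$, indexed by $k\in\mathbb R$. In each fibre $\chi=\operatorname{diag}(1,0)$. The projection $P_+$ has rank one, with range spanned by the boundary values of $\zeta^{-1/2+ik}$. The unit vectors spanning the ranges of $P_+$ and $P_-$ can therefore be chosen with first components $\sqrt\nu$ and $\sqrt{1-\nu}$, where $\nu=(1+e^{-2\pi k})^{-1}$.

In this fibre $H$ is the number $h=\sqrt{\nu(1-\nu)}=1/(2\cosh\pi k)$. The compression of (13) to the arc is then the multiplier
$$1-\frac{1-2h^2}{1-h^2}=\frac1{1+2\cosh2\pi k}.$$
Its inverse Fourier transform is
$$\frac1{2\pi}\int_{\mathbb R}\frac{e^{ikt}\,dk}{1+2\cosh2\pi k}=\frac{\sinh(t/6)}{2\sqrt3\,\pi\sinh(t/2)}.\qquad∎$$

### 5.2 The second-order phase transition

**Proposition 5.** *Let $\rho=\theta\rho_0$, where $\rho_0$ is a fixed single-well profile with mean $\beta_0>0$ and zero set $[-\phi_*,\phi_*]$. Let $\mathcal F(\gamma)=\lim\theta^{-2}\log\mathcal Z_N$ as $\theta\to\infty$ with $N/\theta\to\gamma>0$. Then $\mathcal F(\gamma)=0$ for $\gamma\ge\beta_0$, and*
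$$\mathcal F(\beta_0-\varepsilon)=\varepsilon^2\big(\log\cos(\phi_*/2)+o(1)\big),\qquad\varepsilon\downarrow0 .$$
*Thus the quadratic coefficient of the free energy jumps if and only if $\phi_*>0$.*

*Proof.* The link between varying the mass and the equilibrium measure of the support is classical [21], and we give a direct argument. Let $I(\nu)=\sum_{k\ge1}|\hat\nu_k|^2/k$ be the logarithmic energy, and put $\mu_c=\rho_0\,d\phi/2\pi$.

For a continuous potential, the large $N$ free energy is given by minimizing the weighted logarithmic energy [20]. Completing the square gives
$$\mathcal F(\gamma)=-\min I(\mu_c-\mu),$$
where the minimum is over positive measures $\mu$ of mass $\gamma$. For $\gamma\ge\beta_0$ it is zero, as one sees by adding a uniform measure to $\mu_c$.

For $\gamma=\beta_0-\varepsilon$, write $\mu_c-\mu=\varepsilon\nu$. Then $\nu$ has total mass one, and $\nu\le0$ outside the arc $\mathcal E=\{\phi_*\le|\phi|\le\pi\}$. The equilibrium measure $\nu_{\mathcal E}$ of this arc has energy $c=-\log\cos(\phi_*/2)$. Its potential equals $c$ on $\mathcal E$ and is at most $c$ elsewhere. Hence
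$$I(\nu)\ge2I(\nu,\nu_{\mathcal E})-I(\nu_{\mathcal E})\ge c .$$

Conversely, take the equilibrium measure of a slightly smaller arc and mollify it. The result has a bounded density, is supported where $\rho_0>0$, and has energy arbitrarily close to $c$. It is an admissible $\nu$ for all small $\varepsilon$. ∎

For a small arc, $\log\cos(\phi_*/2)\approx-\phi_*^2/8$. This agrees with the Gaussian factor in (2).

## 6 Examples

**Higher-order Tracy–Widom laws.** Here $w=(p+1)u^p$ is log-concave, and
$$\Omega_n=\big(1+v/(p+1)\big)_+^{p+1}\to e^v .$$
Since $(p+1)^{1/(p+1)}\to1$, Theorems 1 and 2 give the statements about $F_p$.

**Periwal–Shevitz models.** These are the polynomial potentials with $\rho\propto\sin^p(\phi/2)$, which is log-concave on $[0,\pi]$. Let $p\to\infty$ and $\beta\to\infty$ at arbitrary rates.

The interval $[0,\delta]$ carries the fraction $1/(\pi\beta)\to0$ of the mass of $\rho$ on $[0,\pi]$. The Gaussian approximation of $\rho$ near $\pi$ then forces $p\cos^2(\delta/2)\to\infty$.

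Put $k=\rho'(\delta)/\rho(\delta)=\frac p2\cot\frac\delta2$. Since $k\sin\delta=p\cos^2(\delta/2)\to\infty$, the ratio $\rho(\delta+v/k)/\rho(\delta)$ tends to $e^v$. By log-concavity it is also bounded by $e^v$. Integration over $v<0$ gives $\rho(\delta)\sim k$. Therefore
$$a\sim\frac{p\delta}2\cot\frac\delta2\to\infty,\qquad\Omega=e^v .$$
So $(\lambda_1-\beta)/k$ converges in law to $G_{\exp}^2$ in every joint limit.

If $(\log\beta)/p\to\kappa\in(0,\infty]$, then taking $p$-th roots in $\rho(\delta)\sim k$ gives $\sin(\delta_*/2)=e^{-\kappa}$. Theorems 2 and 4 then apply. For $1\ll p\ll\log N$ the cross-over function is the Painlevé V function $\tau_0$. For $p$ proportional to $\log N$, the critical partition function is of order $(\log N)^{-1/18}$.

**Fixed potentials with a flat arc.** Let $\rho=\theta\rho_0$ be single-well. Suppose that $\rho_0$ vanishes on $[0,\phi_*]$, with $0<\phi_*<\pi$, and that $\rho_0(\phi_*+x)\sim cx^\nu$ as $x\downarrow0$ for some $c,\nu>0$. Suppose also that, for some $\phi_1>\phi_*$, the function $\rho_0$ is log-concave on $[0,\phi_1]$ and $\rho_0'$ has bounded variation near $[\phi_1,\pi]$.

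With $\ell'=\phi_1/\delta$, the integral in condition 2 is $O(1/\theta)$. Direct integration gives
$$\delta\to\phi_*,\qquad a\asymp\theta^{1/(\nu+1)},\qquad\Omega(v)=\Big(1+\frac v{\nu+1}\Big)_+^{\nu+1}.$$
The transition is of second order by Proposition 5. For bounded $N-\beta$, Theorem 2 gives
$$\mathcal Z_N\asymp N^{-1/(18(\nu+1))} .$$

A concrete instance is a combination of trilogarithms, similar to the polylogarithmic potentials in [1]. Fix $0<\mu<\pi/2$. Take $t_k=\theta k^{-3}\cos k\mu$ for odd $k$, and $t_k=0$ for even $k$. Then
$$\rho=\frac{\pi\theta}2\min\big((|\phi|-\mu)_+,\ \pi-2\mu\big).$$
So $\nu=1$ and $\mathcal Z_N\asymp N^{-1/36}$ in the critical window. If $N-\beta\to0$, the eigenvalues in $(-\mu,\mu)$ converge to the process of Theorem 4.

## 7 Discussion and future research

The point $p=\infty$ proposed in [1] defines a universality class with two scales. On the scale $s\sim a$ the two walls are independent, and the edge law depends on their shape. On the scale $s\sim1$ they interact, and their shape enters only through a constant factor. The exponents $\frac1{18}$ and $\frac5{36}$ and the kernel of Theorem 4 all come from the eigenvalues $e^{\pm i\pi/3}$ of one jump matrix.

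We have not evaluated $c_\Omega$ or the constant in (2) in closed form. The differential equation and the left tail are proved only for $\delta_*=0$. For $\delta_*>0$ we expect Painlevé VI in the variable $\delta_*$. The cross-over for $\delta_*=\pi$, and models with several wells, are also left open.
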